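# Optimal Training Times for Homotopy Relaxation of Infinite-Width Two-Layer ReLU Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the Homotopy Relaxation Training Algorithm (HRTA) of Yang, Chen and Hao can accelerate an infinite-width two-layer network. Take $n$ uniform samples in $[0,1]^d$, $d\ge3$, with slightly perturbed labels, and a small target loss $\varepsilon$. The best speed-up over ReLU training with $M$ stages is of order $\min\{M,\log(1/\varepsilon)\}^{2/d}$, until this minimum reaches order $n$. With $2n$ stages the loss can be made exactly zero, and the least time needed is of order $n^{2+1/(d-1)}$. The upper and lower bounds match up to constants. The lower bounds cover schedules chosen with full knowledge of the data and the initialization.

## 1 Introduction

Gradient flow on a wide ReLU neural network (NN) is governed by the Gram matrix $K$ of the neural tangent kernel [3, 4]. If $\lambda_1\le\dots\le\lambda_n$ are its eigenvalues, reaching a small loss $\varepsilon$ takes time of order $n\log(1/\varepsilon)/\lambda_1$.

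Building on homotopy training [2], Yang, Chen and Hao [1] proposed to shorten this time by training in $M$ stages with the activations $\sigma_s=(1-s)\mathrm{Id}+s\,\mathrm{ReLU}$, $s\in[0,2]$. They bound each stage through the smallest eigenvalue of its kernel. They leave open how to choose the number of stages and the homotopy parameters. For a fixed leaky ReLU, Guo, Li and Lerman [5] show that the absolute value optimizes their convergence bound. Both analyses improve only the constant in an exponential rate. We know of no earlier lower bound for schedules.

In this paper, we optimize over all schedules. Let $T_M(\varepsilon)$ be the least time in which $M$ stages reach loss $\varepsilon=e^{-\ell}$. For $\ell\ge\log^3n$ and $\min\{M,\ell\}\le n/(16d)$, Theorem 2 gives
$$
T_M(\varepsilon)\asymp n^{1+\frac1{d-1}+\frac2d}\,\frac{\ell}{\min\{M,\ell\}^{2/d}},\qquad\text{and also}\qquad T_\infty(0)\asymp T_{2n}(0)\asymp n^{2+\frac1{d-1}}.
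$$
Thus the two-stage method analyzed in [1] gains at most a constant factor, however it is tuned. With more stages, the exponential rate can be improved all the way to finite termination. The gain comes from the jump of the residual at each switch, which [1] regards as a cost. Well-chosen jumps cancel the slowest modes of $K$.

The closest earlier work is in control theory. Andersson et al. [6] steer kernel training by changing all labels over time, whereas we have one scalar input. Alabau-Boussouira, Cannarsa and Urbani [7, 8] obtain superexponential stabilization and exact controllability of parabolic equations by scalar bilinear controls, under spectral gap assumptions. We need matching bounds in the number of switches, for a random spectrum whose gaps must be estimated. Known low-dimensional bounds for this kernel, such as [15], concern $\lambda_1$.

Several ideas are borrowed. Alternating control of slow modes with free decay is the method of Lebeau and Robbiano [9], and cancelling modes by timed steps goes back to Smith [10]. The lower bounds use logarithmic convexity [11] and a Krylov subspace argument in the spirit of [12]. The gap estimate adapts the proof of Minami's estimate [13] by Combes, Germinet and Klein [14].

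Section 2 defines the algorithm and its optimal time. Section 3 contains the analysis, and Section 4 gives an example.

## 2 Homotopy Relaxation Training Algorithm

Fix $d\ge3$. Let $x_1,\dots,x_n$ be independent and uniform on $[0,1]^d$. The labels are
$$
y_i=f(x_i)+\eta g_i,\qquad \|f\|_\infty\le1,\qquad n^{-10}\le\eta\le1,
$$
where the $g_i$ are independent standard Gaussians. The exponent $10$ can be replaced by any constant. As in [1], the NN and the loss are
$$
\phi_s(x;\theta)=\frac1{\sqrt m}\sum_{k=1}^m a_k\sigma_s(\omega_k^Tx),\qquad \mathcal R_s(\theta)=\frac1{2n}\sum_{i=1}^n|\phi_s(x_i;\theta)-y_i|^2,
$$
with $\theta(0)\sim\mathcal N(0,I)$.

A *schedule* with $M$ stages consists of $s_1,\dots,s_M\in[0,2]$ and $0=t_0\le t_1\le\dots\le t_M$. On $[t_{p-1},t_p]$, HRTA runs $d\theta/dt=-\nabla\mathcal R_{s_p}(\theta)$. Its final loss is $\mathcal R_{s_M}(\theta(t_M))$. For the infinite-width dynamics (1) below, define
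$$
T_M(\varepsilon)=\inf\{\text{duration of a schedule with at most $M$ stages and final loss at most }\varepsilon\}.
$$
We allow $M=\infty$, meaning any finite number of stages.

**Remark 1.** The infimum is taken after the data and the initialization are drawn. It therefore covers every adaptive rule, as well as the arithmetic schedules of [1, Algorithm 1]. The labels in [1] are noiseless. Our perturbation excludes degenerate cases, such as a linear target, which $s=0$ fits quickly.

## 3 Convergence Analysis

Theorem 1 describes the bottom of the spectrum of $K$. Propositions 1 and 2 bound the training time from below in terms of eigenvalues, and Proposition 3 removes slow modes. Together they give Theorem 2.

### 3.1 Preliminaries

We use the following notation.

1. $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the operator norm. Constants $c,C>0$ depend only on $d$, and in Section 3.5 also on a failure probability $\delta$.
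2. $X$ is the matrix with rows $x_i^T$. We put $w_i=|x_i|^2$ and $\xi_i=x_i/|x_i|$. The angle between $\xi_i$ and $\xi_j$ is $\vartheta_{ij}$, and $\gamma_i=\min_{j\ne i}\vartheta_{ij}$.
3. With $\alpha=1-s/2$ and $\beta=s/2$, we have $\sigma_s(z)=\alpha z+\beta|z|$.
4. We put $u=(\phi_0(x_i;\theta))_i$, $v=(\phi_2(x_i;\theta))_i$ and $b=(v-u)/2$. The residual is $r=\alpha u+\beta v-y$, and the loss is $|r|^2/(2n)$.
5. In the proofs, time means $\tau=t/n$, and a dot is $d/d\tau$.
6. $\Lambda_0=n^{-\frac1{d-1}-\frac2d}$ and $T_0=n/\Lambda_0$.

The variable $Z_i=\|x_i\|_\infty^d$ is uniform on $[0,1]$ and independent of $\xi_i$, and $w_i=Z_i^{2/d}/\|\xi_i\|_\infty^2$. The density of $\xi_i$ on the positive part of the sphere lies between $c$ and $C$. We write $\mathbf E_\xi$ for expectation conditional on all directions.

### 3.2 Gradient descent kernel

Define $L=2XX^T$, $\Sigma_{ij}=\mathbf E_\omega|\omega^Tx_i||\omega^Tx_j|$, and
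$$
A_{ij}=\Sigma_{ij}+x_i^Tx_j\,\mathbf E_\omega\operatorname{sgn}(\omega^Tx_i)\operatorname{sgn}(\omega^Tx_j)
=|x_i||x_j|\Big[\big(2-\tfrac{4}\pi\vartheta_{ij}\big)\cos\vartheta_{ij}+\tfrac2\pi\sin\vartheta_{ij}\Big].
$$
Note that $A\succeq\Sigma$. The infinite-width dynamics are
$$
\dot u=-\alpha Lr,\qquad \dot v=-\beta Ar,\qquad u(0)\sim\mathcal N(0,XX^T),\quad v(0)\sim\mathcal N(0,\Sigma),\tag{1}
$$
with $u(0)$ and $v(0)$ independent. In particular, $u$ always lies in $\operatorname{ran}X$. The following lemma is proved in the appendix.

**Lemma 1.** Fix the data and a time horizon. Under a suitable coupling of the initializations, the outputs $(u,v)$ of the width-$m$ NN converge in probability to the solution of (1), uniformly in time and over all schedules.

By (1),
$$
\dot r=-K_sr\ \text{ within a stage},\qquad r\mapsto r+(s'-s)\,b\ \text{ at a switch from $s$ to $s'$},\tag{2}
$$
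where $K_s=\alpha^2L+\beta^2A$. The ReLU kernel is $K=K_1=(L+A)/4$. Let $\psi_j$ be its orthonormal eigenvectors, and let $\mu_1\le\dots\le\mu_n$ be the eigenvalues of $A$.

**Remark 2.** Since $K_s\preceq4K$, changing $s$ raises the smallest eigenvalue by a factor of at most $4$. We do not use Theorem 1 of [1]. Its Assumption 1 cannot hold as stated, because the matrices $H^{[a]}$ and $H^{[\omega]}$ there have zero diagonal.

For $\Lambda>0$, let $N(\Lambda)$ be the number of eigenvalues of $K$ in $(0,\Lambda]$. Put $\lambda_0=0$, and measure the clustering of eigenvalues by
$$
\Gamma(N,\Lambda)=\max_{0\le i\le N}\ \sum_{0\le j\le N,\ j\ne i}\log\frac{\Lambda+\max\{\lambda_i,\lambda_j\}}{|\lambda_i-\lambda_j|}.
$$

**Theorem 1.** For $1\le j\le n/4$ and $\Lambda>0$,
$$
\mathbf E\,\mu_j\le Cj^{2/d}\Lambda_0,\tag{3}
$$
$$
\mathbf E\big[N(\Lambda)+\Gamma(N(\Lambda),\Lambda)\big]\le C(\Lambda/\Lambda_0)^{d/2},\tag{4}
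$$
$$
\mathbf E\,\Gamma(n,\Lambda)\le Cn+C(\Lambda/\Lambda_0)^{d/2}.\tag{5}
$$

The proof rests on two lemmas. The first uses bump functions at the nearest-neighbor scale, as in [18].

**Lemma 2.** For any nonzero, pairwise non-parallel inputs in $[0,1]^d$,
$$
A\succeq c\operatorname{diag}(w_i\gamma_i),\qquad \Sigma\succeq c\operatorname{diag}(w_i\gamma_i^3).
$$

*Proof.* By homogeneity, assume $w_i=1$. On the sphere, the kernels of $A$ and $\Sigma$ are diagonal in spherical harmonics. In every even degree $k$, their eigenvalues are at least $c(1+k)^{-d}$ and $c(1+k)^{-d-2}$ respectively [16, Proposition 5; 17, Appendix D]. These references treat the ReLU kernels, which agree with ours up to a constant factor outside degree one. Hence, on even functions, the two reproducing kernel norms are at most $C$ times the Sobolev norms $H^{d/2}$ and $H^{d/2+1}$.

Take a smooth $\varphi$ supported in the ball of radius $1/4$, with $\varphi(0)=1$. For $a\in\mathbb R^n$ put
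$$
h_a(\xi)=\sum_ia_i\Big[\varphi\Big(\frac{\xi-\xi_i}{\gamma_i}\Big)+\varphi\Big(\frac{-\xi-\xi_i}{\gamma_i}\Big)\Big].
$$
The $2n$ bumps have disjoint supports. So $h_a(\xi_i)=a_i$, and
$$
\|h_a\|_{H^k}^2\le C\sum_ia_i^2\gamma_i^{d-1-2k}
$$
for $k=0$ and $k=d$. Interpolating the linear map $a\mapsto h_a$ gives this bound for all real $k\in[0,d]$.

Given $z\in\mathbb R^n$, take $a_i=\gamma_iz_i$ and $k=d/2$. The reproducing property yields
$$
\sum_i\gamma_iz_i^2=\sum_iz_ih_a(\xi_i)\le C\Big(\sum_i\gamma_iz_i^2\Big)^{1/2}(z^TAz)^{1/2}.
$$
For $\Sigma$, take $a_i=\gamma_i^3z_i$ and $k=d/2+1$. ∎

**Lemma 3 (averaging over the sample norms).** Let $F_1,\dots,F_n$ be nonnegative measurable functions of $\lambda$. Allow $F_i$ to depend on the directions and on all $w_k$ with $k\neq i$. Then
$$
\mathbf E_\xi\sum_{j=1}^n\min_iF_i(\lambda_j)\le C\sum_{i=1}^n\mathbf E_\xi\int_0^\infty F_i(\lambda)\min\{(\lambda/\gamma_i)^{d/2},1\}\,\frac{d\lambda}\lambda .
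$$

*Proof.* Lemma 2 and $K\succeq A/4$ give $\sum_iw_i\gamma_i\psi_j(i)^2\le C_1\lambda_j$. By Markov's inequality,
$$
\min_iF_i(\lambda_j)\le2\sum_iF_i(\lambda_j)\,\psi_j(i)^2\,\mathbf 1\{w_i\gamma_i\le2C_1\lambda_j\}.\tag{6}
$$
Write $K=W^{1/2}\hat KW^{1/2}$, where $W=\operatorname{diag}(w_i)$ and $\hat K$ depends only on the directions. Fix $i$, vary $w=w_i$, and label the eigenpairs analytically in $w$. First-order perturbation theory gives $w\lambda_j'(w)=\lambda_j\psi_j(i)^2$.

The conditional density $p$ of $w$ satisfies $wp(w)\le C\min\{w^{d/2},1\}$. So the $i$-th term of (6), summed over $j$ and averaged over $w$, is at most
$$
C\sum_j\int_0^\infty F_i(\lambda_j)\min\{(\lambda_j/\gamma_i)^{d/2},1\}\,\frac{\lambda_j'(w)}{\lambda_j}\,dw.
$$
The product $\prod_j(\lambda-\lambda_j(w))=\det(\lambda I-\hat KW)$ is affine in $w$. Outside a finite set of $\lambda$, it has at most one zero, which is simple. Each such $\lambda$ is therefore attained by at most one pair $(j,w)$. Changing variables to $\lambda$ completes the proof. ∎

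*Proof of Theorem 1.* **Proof of (3).** Among the first $\lfloor n/2\rfloor$ samples, select the $2j$ with smallest $Z_i$. The largest selected value has mean at most $4j/n$. For each selected $i$, let $i'>n/2$ minimize $\vartheta_{ii'}$. This angle is independent of the $Z$'s. Since $\mathbf P(\vartheta_{ii'}>t)\le(1-ct^{d-1})^{n/2}$ for $t\le\pi/2$, its mean is at most $Cn^{-1/(d-1)}$.

Let $Y$ be the $n\times2j$ matrix with columns $\mathbf e_i-(|x_i|/|x_{i'}|)\mathbf e_{i'}$, where the $\mathbf e_i$ are coordinate vectors. Then $|Yz|\ge|z|$. The formula for $A$ gives $\operatorname{tr}(Y^TAY)\le C\sum_{i\text{ selected}}w_i\vartheta_{ii'}$. By the min-max principle, $\mu_j$ is at most the $j$-th smallest eigenvalue of $Y^TAY$, and hence at most $\operatorname{tr}(Y^TAY)/j$. Jensen's inequality now gives $\mathbf E\mu_j\le C(j/n)^{2/d}n^{-1/(d-1)}$.

**Proof of (4) and (5).** For (4), put $\mathcal I=(0,\Lambda]$ and $B_i=(\Lambda/\gamma_i)^{d/2}$. For (5), put $\mathcal I=(0,\infty)$ and $B_i=1+(\Lambda/\gamma_i)^{d/2}$. Let $N$ count the eigenvalues in $\mathcal I$, let $B=\sum_iB_i$, and let $\chi(\lambda)=\log(1+\lambda/\Lambda)$. For functions supported in $\mathcal I$, Lemma 3 implies
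$$
\mathbf E_\xi\sum_{j=1}^N\min_iF_i(\lambda_j)\le C\sum_iB_i\,\mathbf E_\xi\int_{\mathcal I}F_i\,d\chi.\tag{7}
$$
We have $\mathbf E_\xi N\le CB$. This follows from (7) with $F_i=\mathbf 1_{\mathcal I}$ in the first case, and from $B\ge n$ in the second.

Let $D(x)$ count the ordered pairs $j\ne l$ in $\{1,\dots,N\}$ with $|\chi(\lambda_j)-\chi(\lambda_l)|\le x$. Let $K^{(i)}$ be $K$ with row and column $i$ deleted. It does not depend on $w_i$. For $\lambda\in\mathcal I$, let $F_i(\lambda)$ count the eigenvalues $\lambda'\in\mathcal I$ of $K^{(i)}$ with $|\chi(\lambda')-\chi(\lambda)|\le x$.

By Cauchy interlacing, an interval containing $k+1$ eigenvalues of $K$ contains at least $k$ eigenvalues of $K^{(i)}$. Also, $K^{(i)}$ has at most $N$ eigenvalues in $\mathcal I$. Thus $D(x)\le\sum_{j=1}^N\min_iF_i(\lambda_j)$ and $\int F_i\,d\chi\le2xN$. By (7),
$$
\mathbf E_\xi D(x)\le CB^2x.\tag{8}
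$$

Put $G(t)=-\log(1-e^{-t})=\int_t^\infty\frac{dx}{e^x-1}$. Each summand of $\Gamma$ equals $G(|\chi(\lambda_i)-\chi(\lambda_j)|)$. For $1\le i\le N$, at most $\sqrt{D(2x)}$ other eigenvalues in $\mathcal I$ lie within $\chi$-distance $x$ of $\lambda_i$. Treating the index $0$ separately, we get
$$
\Gamma(N,\Lambda)\le\sum_{j=1}^NG(\chi(\lambda_j))+\int_0^\infty\frac{\sqrt{D(2x)}}{e^x-1}\,dx.
$$
Since $G$ is integrable, (7), (8) and Jensen's inequality give $\mathbf E_\xi\Gamma(N,\Lambda)\le CB$.

Finally, $\mathbf P(\gamma_i\le t)\le Cnt^{d-1}$ and $d/2<d-1$. Hence $\mathbf E\sum_i\gamma_i^{-d/2}\le Cn^{1+\frac d{2(d-1)}}=C\Lambda_0^{-d/2}$, which bounds $\mathbf EB$ as required. ∎

All other quantities enter only through a logarithm, so crude bounds suffice.

**Assumption 1.** For some $\kappa\ge\max\{n,10\}$,
$$
\|L\|,\ \|A\|,\ |y|\le\kappa,\qquad \Sigma\succeq4\kappa^{-1}I,\qquad \operatorname{dist}(y,\operatorname{ran}X)\ge\kappa^{-1}.
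$$

This implies $K\succeq\kappa^{-1}I$ and $|\dot b|\le\kappa|r|$. Put $J=(A-L)/4$. When $s=1$ we have $\dot b=-Jr$, so $b-JK^{-1}r$ is conserved. For a schedule with $s_1=1$, define $b_*=b(0)-JK^{-1}r(0)$.

**Lemma 4.** There is $C\ge3$ such that, with probability tending to one uniformly in $f$ and $\eta$, Assumption 1 holds with $\kappa=n^C$, and
$$
|r(0)|,\ |b_*|\le\kappa,\qquad |\psi_j^Tb_*|\ge\kappa^{-1}\quad(1\le j\le n).\tag{9}
$$

*Proof.* Both $L$ and $A$ have trace at most $2dn$. With probability tending to one, all $w_i$ and $\gamma_i$ exceed $n^{-2}$, and Lemma 2 bounds $\Sigma$ from below. Gaussian tails bound $|y|$, $|r(0)|$ and $|b_*|$. The component of $y$ along a unit vector orthogonal to $\operatorname{ran}X$ is Gaussian with variance $\eta^2$, which gives the distance bound.

With $z=K^{-1}J\psi_j$, we have
$$
\psi_j^Tb_*=\tfrac12(\psi_j-z)^Tv(0)-\tfrac12(\psi_j+z)^Tu(0)+z^Ty.
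$$
Given $X$, the three terms are independent Gaussians. One of $|z|$ and $|\psi_j-z|$ is at least $1/2$, so the variance is at least $n^{-C'}$. Enlarging $C$ and taking a union bound over $j$ proves (9). ∎

### 3.3 Lower bounds for all schedules

In this subsection, $(X,y)$ is any fixed data set satisfying Assumption 1. On $\operatorname{ran}X\times\mathbb R^n$, define $\|(u,v)\|_*^2=u^TL^+u+v^TA^{-1}v$, where $L^+$ is the pseudoinverse. The initial value of this square has mean at most $2n$. So the event $\mathcal E=\{\|(u(0),v(0))\|_*\le\kappa\}$ has probability at least $1-2/\kappa$.

**Lemma 5.** Given $\bar\tau>0$, put $U=\kappa^2(1+\bar\tau)$ and $\beta_*=1/(2\kappa U)$. On $\mathcal E$, every schedule satisfies $|u|,|v|\le U$ up to time $\bar\tau$. If it ends by that time with $\beta\le\beta_*$, its final residual satisfies $|r|\ge1/(2\kappa)$.

*Proof.* By (1),
$$
\frac d{d\tau}\frac12\|(u,v)\|_*^2=-(r+y)^Tr\le\frac{|y|^2}4.\tag{10}
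$$
Since $|u|,|v|\le\sqrt\kappa\,\|(u,v)\|_*$, the first claim follows. The second follows from $|r|\ge\operatorname{dist}(y,\operatorname{ran}X)-\beta|v|$. ∎

**Lemma 6.** Let $\Theta\subset[0,1]^k$ and $0<a\le1\le B$. For $\pi\in\Theta$, let $F(\pi)=S_\pi v(0)+f_\pi$, where $S_\pi$ and $f_\pi$ do not depend on $v(0)$. Suppose each $S_\pi$ has $2k$ singular values that are at least $a$. Put $\epsilon_0=a^2/(8B\kappa^3)$. Then the probability that $F$ is $B$-Lipschitz for the maximum norm on $\Theta$ and $\inf_\Theta|F|<\epsilon_0$ is at most $1/\kappa$.

*Proof.* Take an $(\epsilon_0/B)$-net of $\Theta$ with at most $(2B/\epsilon_0)^k$ points. On the stated event, $|F|\le2\epsilon_0$ at some net point. At a fixed point, $F$ has $2k$ independent Gaussian coordinates of standard deviation at least $a/\kappa$, in a suitable orthonormal basis. The probability is therefore at most $(2B/\epsilon_0)^k(2\epsilon_0\kappa/a)^{2k}=\kappa^{-k}$. ∎

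The first bound shows that $M$ stages can remove only $O(M)$ slow modes.

**Proposition 1.** Let $N=(2d+4)M\le n$ and $\ell\ge C\log\kappa$. With probability at least $1-3/\kappa$,
$$
T_M(e^{-\ell})\ge\frac{n\ell}{10\mu_N}.
$$

*Proof.* Put $\mu=\mu_N$ and $\bar\tau=\ell/(10\mu)\le\kappa\ell$. By Lemma 5, it suffices to treat schedules of duration at most $\bar\tau$ that end with $\beta\ge\beta_*$. Parametrize them by $s_p/2$ and $\tau_p/\bar\tau$, where $\tau_p\ge0$ is the length of stage $p$. They form a convex set $\Theta\subset[0,1]^{2M}$. Condition on $u(0)$, and let $F(\pi)$ be the final residual.

*Singular values.* The linear part $S_\pi z$ is obtained by solving (1) with $y=0$, $u(0)=0$ and $v(0)=z$. Restrict $z$ to the span of the first $N$ eigenvectors of $A$. Require also that $X^Tv=0$ at the start of each stage, and that $u=0$ at the end of each stage. These are at most $2dM$ linear conditions, so they leave a subspace of dimension at least $4M$.

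For nonzero $z$ in this subspace, we claim that $v^TAv\le\mu|v|^2$ at every stage boundary. This holds initially. Consider a stage at whose start it holds. There $r=\beta v$. If $\beta=0$, nothing moves. Otherwise $Lr=0$, so
$$
r^TK_sr/|r|^2\le\beta^2\mu
$$
at the start of the stage. Along $\dot r=-K_sr$, the function $\log|r|$ is convex, and its derivative is minus this quotient. The inequality thus persists throughout the stage, and $|r|$ is multiplied by at least $e^{-\mu\tau_p}$. At the end, $r=\beta v$ again, and $K_s\succeq\beta^2A$ proves the claim.

Multiplying over the stages gives $|S_\pi z|\ge a|z|$ with $a=\beta_*e^{-\ell/10}$.

*Lipschitz constant.* By (10) with $y=0$, the linear part of the flow is a contraction in $\|\cdot\|_*$. On $\mathcal E$, the vector field in (1) has $*$-norm at most $\sqrt\kappa|r|\le2\sqrt\kappa U$. Its derivative in $s$ has $*$-norm at most $\sqrt\kappa(|r|+|b|)\le3\sqrt\kappa U$. Variation of constants gives
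$$
|\partial F/\partial\tau_p|\le2\kappa U,\qquad|\partial F/\partial s_p|\le3\kappa U\bar\tau+U.
$$
So $F$ is $B$-Lipschitz on $\Theta$ with $B=10U^2$.

Lemma 6 with $k=2M$ now gives $|F|\ge e^{-\ell/5}(\kappa\ell)^{-C'}$ on all of $\Theta$. For $\ell\ge C\log\kappa$, the loss $|F|^2/(2n)$ exceeds $e^{-\ell}$. ∎

The second bound does not depend on the number of stages.

**Proposition 2.** Let $C\log\kappa\le\ell\le n/d$ and $N=\lfloor d\ell\rfloor$. With probability at least $1-3/\kappa$,
$$
T_\infty(e^{-\ell})\ge\frac{n\ell}{100\mu_N}.
$$

*Proof.* Put $\mu=\mu_N$, $q=\lfloor\ell/3\rfloor$ and $\bar\tau=q/(30\mu)$. Then $\ell/(100\mu)\le\bar\tau\le\kappa^2$. Within the span of the first $N$ eigenvectors of $A$, take the vectors orthogonal to $A^ky$ and $\operatorname{ran}(A^kX)$ for all $0\le k\le q$. They form a space of dimension at least $N-(d+1)(q+1)\ge2$. Let $\Pi$ be the orthogonal projection onto it.

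For a schedule of duration $\tau\le\bar\tau$, put $\varsigma(\tau')=\int_{\tau'}^\tau\beta^2\in[0,\bar\tau]$. By (1),
$$
v(\tau)=e^{-\varsigma(0)A}v(0)+\int_0^\tau\beta\,e^{-\varsigma(\tau')A}A(y-\alpha u)\,d\tau'.
$$
Expand the exponential in the integral. The projection $\Pi$ annihilates the first $q$ Taylor terms. On the spectral interval $[0,\mu]$, the remainder is at most $(\mu\bar\tau)^q/q!\le e^{-2q}$. On $\mathcal E$, the projected integral therefore has norm at most $qUe^{-2q}$.

Apply Lemma 6 to $F(\pi)=\Pi e^{-\pi\bar\tau A}v(0)$, $\pi\in[0,1]$, with $k=1$, $a=e^{-q/30}$ and $B=qU$. Since $\Pi r=\beta\Pi v$, every schedule ending with $\beta\ge\beta_*$ satisfies
$$
|r|\ge\beta_*\Big(\frac{e^{-q/15}}{8qU\kappa^3}-qUe^{-2q}\Big)>e^{-q}.
$$
Here we used $U\le2\kappa^4$ and $\ell\ge C\log\kappa$. The loss then exceeds $e^{-2q}/(2n)\ge e^{-\ell}$. Lemma 5 handles the other schedules. ∎

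### 3.4 Removal of the slow modes

By (2), a small switch adds a multiple of $b$ to the residual. We first choose switching times at which these contributions are well separated.

**Lemma 7.** Let $1\le N\le n$, $H=N/\Lambda$ and $\Gamma=\Gamma(N,\Lambda)<\infty$. There are $\zeta_0,\dots,\zeta_N\in[0,H]$ such that $V=(e^{-\lambda_j\zeta_k})_{j,k=0}^N$ satisfies $\|V^{-1}h\|_1\le e^{4N+\Gamma}\|h\|_\infty$ for all $h$.

*Proof.* The exponents are distinct, so $\det V$ is not identically zero. Choose the nodes to maximize $|\det V|$. By Cramer's rule, each function $p_k(\zeta)=\sum_j(V^{-1})_{kj}e^{-\lambda_j\zeta}$ satisfies $|p_k|\le1$ on $[0,H]$.

Fix $i$. For $j\ne i$, put $\Delta_j=1/(\Lambda+\max\{\lambda_i,\lambda_j\})$. Apply to $p_k$ the $N$ operators
$$
p(\zeta)\mapsto p(\zeta+\Delta_j)-e^{-\lambda_j\Delta_j}p(\zeta),
$$
and evaluate at $0$. Only the $i$-th exponential survives. Since $\sum_{j\ne i}\Delta_j\le H$,
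$$
|(V^{-1})_{ki}|\prod_{j\ne i}|e^{-\lambda_i\Delta_j}-e^{-\lambda_j\Delta_j}|\le2^N.
$$
Each factor is at least $e^{-1}\Delta_j|\lambda_i-\lambda_j|$, so $|(V^{-1})_{ki}|\le(2e)^Ne^\Gamma$. Sum over the $(N+1)^2$ entries. ∎

**Proposition 3 (one round).** Suppose Assumption 1 holds. In the setting of Lemma 7, let $H\le\kappa$ and $\rho=\kappa^{-8}e^{-4N-\Gamma}$. Suppose that at some time
$$
s=1,\qquad|r|\le\rho^2,\qquad|b|\le2\kappa,\qquad|\psi_j^Tb|\ge\frac1{2\kappa}\quad(1\le j\le N).
$$
Then $N+1$ switches within time $H$ lead to a state with $s=1$ and $\psi_1^Tr=\dots=\psi_N^Tr=0$. During the round, $|s-1|\le\rho$, $|r|\le4\kappa\rho$, and $b$ moves by at most $4\kappa^3\rho$.

*Proof.* Reset the clock, and denote the starting values by $r^0$ and $b^0$. Given $z\in\mathbb R^{N+1}$ with $\|z\|_1\le\rho$, add $z_k$ to $s$ at time $H-\zeta_k$.

The norm of $r$ does not increase between switches. As long as $|b|\le3\kappa$, (2) gives $|r|\le\rho^2+3\kappa\rho\le4\kappa\rho$. Then $|\dot b|\le\kappa|r|$ gives $|b-b^0|\le4\kappa^3\rho<\kappa$. By continuity, these bounds hold throughout the round.

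We also have $\|K_s-K\|\le\kappa|s-1|\le\kappa\rho$. By Duhamel's formula, the residual at the end of the round is
$$
r=e^{-HK}r^0+\sum_kz_ke^{-\zeta_kK}b^0+R(z),
$$
where $R$ is continuous and
$$
|R(z)|\le\rho\cdot4\kappa^3\rho+H\cdot\kappa\rho\cdot4\kappa\rho\le8\kappa^3\rho^2.
$$
Put $h_0(z)=0$, and for $1\le j\le N$ put
$$
h_j(z)=\frac{\psi_j^T(e^{-HK}r^0+R(z))}{\psi_j^Tb^0}.
$$
Then $\|h(z)\|_\infty\le18\kappa^4\rho^2$. By Lemma 7, the map $z\mapsto-V^{-1}h(z)$ sends the ball $\|z\|_1\le\rho$ into itself. Brouwer's theorem gives a solution of $Vz=-h(z)$.

Row $0$ of this equation says that $\sum_kz_k=0$, so $s$ returns to $1$. Row $j\ge1$ says that $\psi_j^Tr=0$. ∎

### 3.5 Optimal convergence of HRTA

**Theorem 2.** Let $d\ge3$ and $\delta\in(0,1)$. There is $C=C(d,\delta)$ with the following property. Fix $n\ge C$, $M\in\mathbb N\cup\{\infty\}$ and $\varepsilon\in[0,1)$. Put $\ell=\log(1/\varepsilon)$ and $P=\min\{M,\ell\}$. With probability at least $1-\delta$ over the data and the initialization:

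**(i)** If $C\log n\le\ell<\infty$ and $P\le n/(16d)$, then
$$
C^{-1}T_0\,\frac\ell{P^{2/d}}\le T_M(\varepsilon)\le CT_0\Big(\frac\ell{P^{2/d}}+\log n\Big).
$$

**(ii)** If $M\ge2n$ and $0\le\varepsilon\le e^{-n/(16d)}$, then
$$
C^{-1}n^{2+\frac1{d-1}}\le T_M(\varepsilon)\le Cn^{2+\frac1{d-1}}.
$$

**(iii)** If $M\le n/(2d+4)$, then $T_M(0)=\infty$.

The upper bounds are attained by schedules that start and end at ReLU and satisfy $|s_p-1|\le n^{-8}$.

*Proof.* Work on the event of Lemma 4, so that $\log\kappa\le C\log n$. Each of the finitely many uses of Markov's inequality below is given failure probability $\delta/10$.

**Lower bounds.** For (i), use Proposition 1 if $M\le\ell$, and Proposition 2 otherwise. In both cases $N\le4dP\le n/4$, so (3) gives $\mu_N\le CP^{2/d}\Lambda_0$. For (ii), apply the resulting bound with $M=\infty$ and $\ell=n/(16d)$, and use monotonicity.

For (iii), the events $\{T_M(0)<n\ell/(10\mu_{(2d+4)M})\}$ increase with $\ell$. By Proposition 1, each has conditional probability at most $3/\kappa$. The same holds for their union, which is $\{T_M(0)<\infty\}$.

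**Choice of scales.** By (4), applied with $\Lambda$ a small multiple of $\Lambda_0$, we may assume $\lambda_1\ge c\Lambda_0$. Put $Q=c_0\min\{P,n\}$, where $c_0$ is fixed below. If $Q<1$, plain ReLU training proves the upper bound in (i).

Otherwise, let $k_*$ be the largest integer with $2^{k_*d/2}\le Q$. For $0\le k\le k_*$, put
$$
\Lambda_k=2^k\Lambda_0,\qquad N_k=N(\Lambda_k),\qquad\Gamma_k=\Gamma(N_k,\Lambda_k).
$$
By (4), (5), Markov's inequality and $d>2$, we may assume
$$
\sum_kN_k\le C_2Q,\quad N_0+\Gamma_0\le C_2,\quad\sum_k\frac{N_k+\Gamma_k}{2^k}\le C_2Q^{1-2/d},\quad\Gamma(n,\Lambda_{k_*})\le C_2n.\tag{11}
$$
Here $C_2\ge1$ does not depend on $c_0$. We take $c_0=1/(4C_2)$.

**The schedule.** Start at $s=1$. For $k=0,\dots,k_*$:

1. Train with $s=1$ until $|r|\le\rho_k^2$, where $\rho_k=\kappa^{-8}e^{-4N_k-\Gamma_k}$.
2. If $N_k\ge1$, run the round of Proposition 3 with parameters $(N_k,\Lambda_k)$.

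We check the hypotheses of that proposition. We have $N_k/\Lambda_k\le n/\Lambda_0\le\kappa$. When the first round begins, $|b-b_*|=|JK^{-1}r|\le\kappa^{-14}$. A round moves $b$ by at most $4\kappa^{-5}$. The following wait moves it by at most $\kappa\int|r|\le4\kappa^{-5}$, because $\lambda_1\ge1/\kappa$. There are fewer than $\kappa$ rounds, so $|b-b_*|\le1/(2\kappa)$ from the first round on. Thus (9) supplies the hypotheses on $b$.

The number of stages is at most $1+2\sum_kN_k\le1+\min\{P,n\}/2\le M$.

Each wait starts with $|r|\le\kappa$. The first has decay rate at least $\lambda_1$. After step $k-1$, all modes up to $\Lambda_{k-1}$ vanish, so the next wait has rate at least $\Lambda_k/2$. Step $k$ therefore lasts at most $C(\log n+N_k+\Gamma_k)/\Lambda_k$. By (11), all steps together last at most
$$
C\Lambda_0^{-1}\big(\log n+Q^{1-2/d}\big).\tag{12}
$$
Afterwards the residual decays at rate at least $\Lambda_{k_*}\ge Q^{2/d}\Lambda_0/2$.

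**Upper bound in (i).** Prolong the last stage by $(\ell+\log\kappa)/\Lambda_{k_*}$. The loss is then at most $\varepsilon$. Add (12), use $Q\asymp P\le\ell$, and multiply by $n$ to return to the time $t$.

**Upper bound in (ii).** Here $Q\asymp n$. Perform one more wait and one more round, with $N=n$ and $\Lambda=\Lambda_{k_*}$. This gives $r=0$. By (11), it takes time at most $Cn/\Lambda_{k_*}$. Together with (12), we get
$$
t\le CT_0\,n^{1-2/d}=Cn^{2+\frac1{d-1}}.
$$
The number of stages is at most $1+n/2+(n+1)\le2n$. ∎

The term $\log n$ in (i) can be dropped if $\ell\ge M^{2/d}\log n$ or $\ell\ge\log^3n$. Plain ReLU training takes time of order $T_0\ell$, by the case $M=1$ and the bound $\lambda_1\ge c\Lambda_0$. In these ranges, the optimal speed-up is therefore of order $P^{2/d}$.

The link between stages and eigenvalues does not require random inputs.

**Corollary 1.** Fix nonzero, pairwise non-parallel inputs in $[0,1]^d$ for which $K$ has simple eigenvalues. Let $2\le M\le n/(2d+4)$. Almost surely over the labels and the initialization, $T_{n+2}(0)<\infty$ and
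$$
\frac n{40\lambda_{(2d+4)M}}\le\liminf_{\ell\to\infty}\frac{T_M(e^{-\ell})}\ell\le\limsup_{\ell\to\infty}\frac{T_M(e^{-\ell})}\ell\le\frac n{2\lambda_{M-1}}.
$$

*Proof.* By Lemma 2 and the Gaussian calculation in Lemma 4, Assumption 1 and (9) almost surely hold for all large $\kappa$. For the lower bound, apply Proposition 1 to integers $\ell$ with $\kappa=\ell^2$. Then use the Borel–Cantelli lemma, monotonicity in $\ell$, and $\mu_j\le4\lambda_j$.

For the upper bounds, train with ReLU until Proposition 3 applies with $\Lambda=1$. Run one round with $N=M-2$ (none if $M=2$), and continue with ReLU. Taking $N=n$ instead gives zero loss. ∎

**Remark 3 (finite width).** Fix the data and $\varepsilon>0$. By Lemma 1, the optimal time of the width-$m$ NN lies between $T_M(2\varepsilon)$ and $T_M(\varepsilon/2)$, with probability tending to one as $m\to\infty$. The bounds for positive $\varepsilon$ thus transfer to sufficiently wide NNs. We make no claim about how large the width must be.

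## 4 An Example for the Homotopy Relaxation Training Algorithm

Take $d=3$ and the target $\sin(2\pi(x_1+x_2+x_3))$ used in [1], sampled as in Section 2. For $\log^3n\le\ell\le n/48$, Theorem 2 gives the following orders.

| Method | Time to reach loss $e^{-\ell}$ |
|---|---|
| ReLU, or the best two-stage schedule | $n^{13/6}\,\ell$ |
| Best schedule with $M\le\ell$ stages | $n^{13/6}\,\ell\,M^{-2/3}$ |
| Best schedule with any number of stages | $n^{13/6}\,\ell^{1/3}$ |

The best schedule reaches zero loss in time of order $n^{5/2}$. At such a time, ReLU training still has loss $\exp(-\Theta(n^{1/3}))$.

## 5 Conclusion

At infinite width, $M$ homotopy stages replace the smallest eigenvalue in the convergence rate by one of index comparable to $M$, and no schedule does better. For uniform samples, this determines the optimal training time up to constants. It also answers the question of [1] about the number of stages. Order $\min\{n,\log(1/\varepsilon)\}$ stages suffice for the optimal order, and exact fitting requires order $n$ stages.

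Our optimal schedules are allowed to be non-monotone, and they depend on the spectrum of $K$ and the initialization. We have not counted the cost of computing them. It remains open whether monotone schedules attain the same bounds, and whether the upper bounds hold without the label perturbation.

## Appendix: The Infinite-Width Limit

*Proof of Lemma 1.* This is the usual lazy-training argument [3, 4], with attention to uniformity in the schedule. Constants here depend on the data and the horizon. Gradient flow means any absolutely continuous solution, with $\operatorname{sgn}(0)$ taking values in $[-1,1]$.

The chain rule gives $(\dot u,\dot v)=-\mathcal G(\theta)(\alpha r,\beta r)$, where $\mathcal G$ is the Gram matrix of the gradients of the $2n$ outputs. By the law of large numbers, $\mathcal G(\theta(0))\to\operatorname{diag}(L,A)$. The off-diagonal blocks vanish in the limit because their summands are odd in $\omega$. By the central limit theorem and Skorokhod's representation, the initial outputs can be coupled to converge to those in (1).

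Solutions of (1) are bounded on the horizon, uniformly over schedules, by a quantity depending only on their initial values. Restrict to an event of probability close to one on which this quantity is at most a constant. Stop the NN when its outputs first differ from (1) by $1$. Until then $r$ is bounded, so each neuron $\theta_k=(a_k,\omega_k)$ satisfies $|\dot\theta_k|\le Cm^{-1/2}|\theta_k|$. Hence
$$
|\theta_k(\tau)-\theta_k(0)|\le Cm^{-1/2}|\theta_k(0)|.
$$
A neuron can reach the kink at $x_i$ only if $|\omega_k(0)^Tx_i|\le Cm^{-1/2}|\theta_k(0)|$. The sum of $|\theta_k(0)|^2/m$ over such neurons has expectation $o(1)$, by dominated convergence.

It follows that $\mathcal G(\theta(\tau))\to\operatorname{diag}(L,A)$ in probability, uniformly over schedules up to the stopping time. Gronwall's inequality makes the output error $o(1)$ uniformly. In particular, the stopping time is not reached, with probability tending to one. ∎
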